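# Data-Driven Stochastic Control with Temporally Dependent Noise: A Two-Experiment Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks what repeated experiments reveal about an unknown nonlinear system whose process noise may depend on its own past in an arbitrary way. We consider control-affine systems with $n$ measured states, $m$ inputs, and additive noise whose joint law is unknown and unaffected by the input. No independence over time, stationarity, or moment bound is assumed. If all runs share one input sequence, as in a recent trajectory-based design, then every model fits the data. We prove that two input sequences are enough. For any first sequence and almost every second one, the two trajectory laws determine the closed-loop law under *every* causal controller over the horizon $T$ of the experiments. This holds for all continuous dynamics of polynomial growth, with no dictionary and no controllability assumption, if the noise has full support and $T\ge 2(n+m+1)$. For polynomial dynamics of unknown degree, it holds if the noise is not confined to an algebraic hypersurface and $T\ge n+m+1$, and this horizon is the shortest possible. From finitely many runs, we then construct a controller and a lower bound on its safety probability that is valid with prescribed confidence for every noise law. Under the conditions above, for a compact model class and a closed unsafe set, the bound converges almost surely to the best safety probability attainable with full knowledge of the dynamics and the noise law. The construction is not a convex program.

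## I. Introduction

Disturbances usually have memory. A gust that pushes a vehicle now is likely to push it a moment later, and the load on a power network follows the course of the day. The current state is then correlated with the next disturbance, since both depend on earlier ones. A regression of successive states attributes this correlation to the plant, and a controller designed for the fitted model can be unsafe however much data were collected.

When the dynamics and the memory of the noise are both unknown, it is not clear that data can separate them. This work shows that they can, with a number of input sequences and time steps that does not depend on the complexity of either.

**Data-Driven Literature.** The fundamental lemma of Willems et al. [2] states that one sufficiently exciting trajectory of a controllable linear system determines all of its trajectories. Many designs in this tradition treat noise through deterministic bounds [3], [4]. The stochastic fundamental lemmas of [5], [6] concern linear systems with independent and identically distributed (i.i.d.) noise, and use recorded disturbances or a known noise law. For linear systems, correlated noise can be handled by switching between feedback laws [7] or by randomizing the input [8].

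For nonlinear systems, available results typically assume a known dictionary [9], white noise [10], or noise that older states cannot predict [11]. Models with $p$ parameters are identified by $2p+1$ generic measurements or features [12], [13]. Such counts do not apply when the dynamics and the noise law are infinite-dimensional.

Our starting point is the framework of Lavaei [1]. It runs a polynomial system $N$ times from one initial state under one input sequence, and derives a safety guarantee with a confidence level. It requires a dictionary, i.i.d. noise, and bounds on the first two noise moments. Different runs, however, can be independent even when the noise within each run is not. This raises the question of whether replication can replace those three requirements.

**Core Contributions.** The answer is negative for one input sequence and positive for two. We consider control-affine systems with measured states and additive exogenous noise.

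1. Two input sequences, the second one generic, determine all closed-loop laws over the experiment horizon (Theorem 1). For continuous dynamics of polynomial growth and noise of full support, $2(n+m+1)$ steps suffice. For polynomial dynamics and algebraically nondegenerate noise, $n+m+1$ steps suffice.
2. With one input sequence, no valid method can certify more safety than that sequence already provides. With two, $n+m$ steps do not suffice even for quadratic models (Theorem 2).
3. Finitely many runs yield a nested guarantee of the form used in [1], for every noise law. Under the conditions of Theorem 1 and for a compact model class, it converges to the optimum over all causal controllers (Theorem 3).

The closest earlier ideas come from econometrics. D'Haultfœuille and Février [14] and Torgovitsky [15] identify static nonparametric models from a discrete instrument by following the orbits of quantile-matching maps, and Gunsilius [16] studies a multivariate version. Saengkyongam et al. [17] obtain estimators and confidence sets by requiring the residuals to be independent of the instrument. We borrow both ideas. In those works, the instrument is excluded from the outcome equation, and its effect on the regressors is assumed to be rich enough. Here the input enters every equation, and the orbits are generated by the unknown dynamics. Our main task is to prove that these orbits become rich enough for *every* system, within a time depending only on $n$ and $m$.

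We also use the uniqueness principle for triangular transport maps [18], a dimension-increasing argument similar to that of [19], and a dimension count from phase retrieval [20].

**Literature on (Control) Barrier Certificates.** Stochastic barrier certificates bound the probability of failure through a supermartingale [21], [22]. Data-driven versions include [1] and, for unknown disturbance laws, [23]. They rely on the conditional law of the next disturbance, which its marginal law does not determine under temporal dependence. We therefore certify controllers by replaying whole reconstructed noise sequences, in the spirit of the scenario approach [24].

**Organization.** Section II states the problem, and Section III presents the results. Section IV discusses their scope, Section V gives case studies, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Description

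### A. Notation

We write $a\cdot b=\sum_i a_ib_i$, also for complex vectors, and $h_\#\nu$ for the image of a measure $\nu$ under a map $h$. For a closed subgroup $\Gamma\subseteq\mathbb R^d$, the connected component of zero is $\Gamma^\circ$, and
$$\Gamma^\perp=\{\theta:\theta\cdot\gamma\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}.$$
A *difference along* $\Gamma$ is an operator $g\mapsto g(\cdot+\gamma)-g$ with $\gamma\in\Gamma$. An $r$-fold difference is a composition of $r$ such operators. "Almost every" refers to Lebesgue measure.

### B. Preliminaries

We use three standard facts.

**(F1)** A closed subgroup $\Gamma\subseteq\mathbb R^d$ is the direct sum of the linear subspace $\Gamma^\circ$ and a lattice in a complementary subspace of $\operatorname{span}\Gamma$. Moreover, $\Gamma^{\perp\perp}=\Gamma$, and $\Gamma^\perp$ spans the orthogonal complement of $\Gamma^\circ$ [25, Ch. VII, §1].

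**(F2)** A tempered distribution has some finite order $s$. Its product with a smooth function is zero if all derivatives of that function of order at most $s$ vanish on the support of the distribution [26, Thm. 2.3.3, after localization].

**(F3)** If $F_N$ is the empirical distribution function of $N$ i.i.d. vectors in $\mathbb R^q$ with distribution function $F$, then [27, Thm. 12.5]
$$\mathbb P\{\sup|F_N-F|>t\}\le8(N+1)^qe^{-Nt^2/32}.$$

### C. Stochastic Control-Affine Systems

**Definition 1 (System).** Let $n,m\ge1$. We consider
$$\Upsilon:\quad x(k+1)=f(x(k),u(k))+w(k),\qquad f(x,u)=f_0(x)+f_1(x)u, \tag{1}$$
for $k=0,\dots,T-1$, with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and a fixed $x(0)=x_0$. The noise $w=(w(0),\dots,w(T-1))$ has a Borel law $\nu$ on $\mathbb R^q$, $q=nT$, that does not depend on the input. Both $f$ and $\nu$ are unknown.

Let $\mathcal C$ be the class of maps $f$ for which $f_0$ and $f_1$ are continuous and grow at most polynomially. Let $\mathcal P\subset\mathcal C$ be the subclass in which they are polynomials, of any degree. We always take $f\in\mathcal C$.

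A *controller* $\pi$ is a sequence of Borel maps $u(k)=\pi_k(x(1),\dots,x(k))$. Fixed input sequences are special cases. The map from noise to trajectory, $X_f^\pi:w\mapsto(x(1),\dots,x(T))$, is a Borel bijection. Its inverse is the *residual map* $R_f^\pi$, with blocks $x(k+1)-f(x(k),u(k))$. The trajectory law is $P^\pi_{f,\nu}=(X_f^\pi)_\#\nu$.

**Assumption 1.** One of the following cases holds.

- **(C)** $f\in\mathcal C$, $\operatorname{supp}\nu=\mathbb R^q$, and $T\ge2(n+m+1)$.
- **(P)** $f\in\mathcal P$, no nonzero polynomial vanishes on $\operatorname{supp}\nu$, and $T\ge n+m+1$.

We write $\mathcal M=\mathcal C$ in the first case and $\mathcal M=\mathcal P$ in the second.

**Remark 1 (On the Noise).** Case (C) covers every law with a positive density. Case (P) covers every law with a density, including laws of bounded support. The noise may be nonstationary, may have arbitrarily long memory, and need not have a mean.

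**Definition 2 (Reachable Subspace).** The reachable subspace $L$ is the smallest linear subspace of $\mathbb R^n$ such that
$$f(x+\ell,u')-f(x,u)\in L\qquad\text{for all }\ell\in L,\ x\in\mathbb R^n,\ u,u'\in\mathbb R^m. \tag{2}$$

It exists because (2) holds for $\mathbb R^n$ and is preserved by intersections. For a linear system, it is the controllable subspace. By induction on $k$, two solutions of (1) driven by the same noise differ by an element of $L$ at every time.

### D. Probabilistic Safety

**Definition 3 (Safety Property).** Fix a closed unsafe set $X_\delta\not\ni x_0$, a horizon $\mathcal T\le T$, and a nonempty closed convex input set $U$. Let $O\subseteq\mathbb R^q$ be the open set of trajectories with $x(k)\notin X_\delta$ for $1\le k\le\mathcal T$. The safety probability of $\pi$ is $p(\pi)=P^\pi_{f,\nu}(O)$. Its supremum over all $U$-valued controllers is $p^*$.

> **Problem 1.** Determine which repeated experiments fix $P^\pi_{f,\nu}$ for all controllers $\pi$. Given $\beta_2\in(0,1)$, construct from finitely many runs a controller $\hat\pi$ and a level $\beta_1$ such that
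> $$\mathbb P\{p(\hat\pi)\ge1-\beta_1\}\ge1-\beta_2, \tag{3}$$
> and such that $1-\beta_1\to p^*$ as the number of runs grows.

## III. Data-Driven Identification and Design of the Safety Controller

We fix two input sequences $\mathbf u=(u(k))_k$ and $\mathbf u'=(u'(k))_k$, and apply each of them $N$ times.

**Assumption 2.** All states are measured. The noise vectors of different runs are independent, each with law $\nu$.

We first study what the two trajectory laws determine, and then turn to finite $N$. A model $(\tilde f,\tilde\nu)$ is *consistent* if it reproduces both $P^{\mathbf u}_{f,\nu}$ and $P^{\mathbf u'}_{f,\nu}$. We call $\tilde f$ consistent if this holds for some $\tilde\nu$.

No two recorded runs need share their noise. The first lemma shows that the laws nevertheless constrain a model as if the runs came in such pairs.

**Lemma 1 (Data Conformity).** *Let $f,\tilde f\in\mathcal C$ and $\Delta=\tilde f-f$. Let $(x,u)$ and $(x',u')$ be the solutions of (1) under controllers $\pi$ and $\pi'$, driven by the same noise. There is a law $\tilde\nu$ such that $(\tilde f,\tilde\nu)$ reproduces both trajectory laws if and only if*
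$$\Delta(x(k),u(k))=\Delta(x'(k),u'(k))\quad\nu\text{-almost surely},\qquad k=0,\dots,T-1. \tag{4}$$

For the two experiments, put $v(k)=u'(k)-u(k)$. Let $D_k$ be the set of values of $x'(k)-x(k)$ as the common noise ranges over all of $\mathbb R^q$. This difference depends only on $w(0),\dots,w(k-2)$, while $w(k-1)$ can place $x(k)$ anywhere. Hence, for $k\ge1$, the pair $(x(k),x'(k)-x(k))$ ranges over $\mathbb R^n\times D_k$. With
$$\mathcal L_{k,d}\,g(y)=g(y+d,u'(k))-g(y,u(k)),$$
we obtain
$$D_{k+1}=\{\mathcal L_{k,d}f(y):y\in\mathbb R^n,\ d\in D_k\},\qquad k\ge1. \tag{5}$$

Let $\Gamma_K\subseteq\mathbb R^{n+m}$ be the closed additive group generated by
$$\{(d,v(k)):d\in D_k,\ 1\le k\le K\}.$$
Let $V_K$ be its linear span, and set $\Gamma_0=V_0=\{0\}$. Both are contained in $L\times\mathbb R^m$.

The inputs satisfy the *phase condition* if, for $(z_0,z_1)\in\mathbb C\times\mathbb C^m$,
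$$|z_0+u'(k)\cdot z_1|=|z_0+u(k)\cdot z_1|\ \text{ for }k=1,\dots,2m+1\quad\Longrightarrow\quad z_1=0. \tag{6}$$

The next lemma solves the functional equations that arise from (4).

**Lemma 2 (Rigidity).** *Let $g(x,u)=g_0(x)+g_1(x)\cdot u$ be real-valued, with $g_0,g_1$ continuous and of polynomial growth. Suppose that one of the following holds, where $k$ ranges over $1,\dots,K$ and $d$ over $D_k$.*

- *(a) $K\ge2m+1$, condition (6) holds, $\Gamma_K=\Lambda\times\mathbb R^m$, and every $\mathcal L_{k,d}\,g$ takes values in $2\pi\mathbb Z$.*
- *(b) $g$ is a polynomial, $V_K=\Lambda\times\mathbb R^m$, and every $\mathcal L_{k,d}\,g$ is zero.*

*Then $g_1=0$, and $g_0$ is invariant under translations by $\Lambda^\circ$.*

By (5), the dynamics $f$ are subject to the same operators as the model error $\Delta$. If $\Gamma_K$ stops growing, Lemma 2 can be applied to $f$ itself, and it shows that no reachable direction is left. This is the idea behind the following lemma.

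**Lemma 3 (Generic Excitation).** *Fix $f\in\mathcal C$, $x_0$, and $\mathbf u$. For almost every $\mathbf u'$:*

- *(a) if $T\ge2(n+m+1)$, then (6) holds and $\Gamma_{2(n+m)+1}=L\times\mathbb R^m$;*
- *(b) if $f\in\mathcal P$ and $T\ge n+m+1$, then $V_{n+m}=L\times\mathbb R^m$.*

We can now state the main result.

**Theorem 1 (Two-Experiment Fundamental Lemma).** *Let Assumption 1 hold, and let $\mathbf u$ be arbitrary. Let $\mathbf u'$ lie outside the null set of Lemma 3, which does not depend on $\nu$. Then $\tilde f\in\mathcal M$ is consistent if and only if $\tilde f-f$ is independent of $u$ and invariant under translations by $L$. Every consistent model $(\tilde f,\tilde\nu)$ with $\tilde f\in\mathcal M$ satisfies*
$$P^\pi_{\tilde f,\tilde\nu}=P^\pi_{f,\nu}\qquad\text{for every controller }\pi.$$
*In particular, if $L=\mathbb R^n$, the two laws determine $f$ up to an additive constant.*

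**Remark 2 (On Persistency of Excitation).** The two experiments reveal everything that any experiment from $x_0$ could reveal over this horizon. When $L=\mathbb R^n$, Lemma 3(b) is the familiar rank condition for *linear* systems, applied to the differences between the experiments. The number of monomials plays no role.

**Theorem 2 (Minimality of the Experiment).**

*(i) With a single input sequence $\mathbf u$, every $\tilde f\in\mathcal C$ reproduces the trajectory law for a suitable $\tilde\nu$. Suppose that a method uses any number of runs under $\mathbf u$ and satisfies (3) for all systems in case (C), or for all systems in case (P). Then, on each such system, it returns $1-\beta_1\le p(\mathbf u)$ with probability at least $1-\beta_2$.*

*(ii) Let $T=n+m$, let $f$ be linear and controllable, and let $\nu,\mathbf u,\mathbf u'$ be arbitrary. There is a consistent model in $\mathcal P$, of degree at most two, that predicts a wrong law for some third input sequence.*

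We now turn to finite data. Let $\mathcal F\subseteq\mathcal C$ be a known class containing $f$, and denote the recorded trajectories by $x^i$ and $x'^i$, $i=1,\dots,N$. For $\tilde f\in\mathcal F$, let $\kappa_N(\tilde f)$ be the supremum distance between the empirical distribution functions of the two residual samples $\{R^{\mathbf u}_{\tilde f}(x^i)\}$ and $\{R^{\mathbf u'}_{\tilde f}(x'^i)\}$ in $\mathbb R^q$. Define
$$t_N=\sqrt{\frac{32}{N}\log\frac{32(N+1)^{q+2}}{\beta_2}},\qquad \mathcal F_N=\{\tilde f\in\mathcal F:\kappa_N(\tilde f)\le2t_N\}. \tag{7}$$

Let $\pi^1,\pi^2,\dots$ enumerate the controllers whose components are polynomials with rational coefficients followed by the projection onto $U$. The certificate of such a controller replays the residuals under it:
$$\underline p_N(\pi)=\inf_{\tilde f\in\mathcal F_N}\frac1N\sum_{i=1}^N\mathbf 1\Big\{X^\pi_{\tilde f}\big(R^{\mathbf u}_{\tilde f}(x^i)\big)\in O\Big\}-t_N. \tag{8}$$
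We set $\underline p_N=0$ if $\mathcal F_N$ is empty.

**Algorithm 1 (Two-experiment design of a safety controller).**

1. Choose $\mathbf u$, and draw $\mathbf u'$ once from a distribution with a density.
2. Record $N$ runs under each sequence.
3. Form $\mathcal F_N$ as in (7).
4. Return a maximizer $\hat\pi_N$ of $\underline p_N$ among $\pi^1,\dots,\pi^N$, and the level $1-\beta_1=\max\{0,\underline p_N(\hat\pi_N)\}$.

Let $p_r(\pi)$ be the probability that the closed loop stays at distance more than $r$ from $X_\delta$ for $1\le k\le\mathcal T$.

**Theorem 3 (Data-Driven Safety Guarantee).** *Let Assumption 2 hold.*

*(i) For every $f\in\mathcal F$, every $\nu$, and every pair of input sequences, there is an event of probability at least $1-\beta_2$ on which $p(\hat\pi_N)\ge1-\beta_1$ for all $N$.*

*(ii) Assume also the hypotheses of Theorem 1, and let $\mathcal F\subseteq\mathcal M$ be compact under locally uniform convergence. Then $1-\beta_1\to p^*$ and $p(\hat\pi_N)\to p^*$ almost surely.*

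*(iii) In the setting of (ii), let $\mathcal F$ lie in a finite-dimensional space with norm $\|\cdot\|$, and let $L=\mathbb R^n$. There is a constant $C$ such that, almost surely for all large $N$, every $\tilde f\in\mathcal F_N$ is within $Ct_N$ of $f$ up to an additive constant. If, in addition, $f$ is locally Lipschitz and $\mathbb R^n\setminus X_\delta$ is bounded, then for each $j$ there is a constant $C_j$ such that, almost surely for all large $N$,*
$$\underline p_N(\pi^j)\ge p_{C_jt_N}(\pi^j)-2t_N.$$

**Remark 3 (On the Model Class).** Part (ii) applies when $\mathcal F$ consists of all $f$ with a given Lipschitz constant for $f_0,f_1$ and a given bound on their values at zero. It also applies to polynomials of bounded degree with bounded coefficients. For the latter, part (iii) gives the rate $\sqrt{\log N/N}$ without any noise moments. The constants depend on the system, the noise law, and the inputs.

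## IV. Discussion

**Laws vs. Averages.** Matching only the mean residuals of the two experiments gives $T$ linear equations for each coordinate of $\Delta$. These cannot determine more than $T$ dictionary coefficients. Theorem 1 depends on the joint law across time, which is lost when the runs are averaged.

**Data Collection under Feedback.** The experiments may use $u_b(x(k))+u(k)$, where the known baseline $u_b$ is continuous and of polynomial growth, or polynomial in case (P). The resulting system lies in the same class and has the same $L$. One may take $\mathbf u=0$ and $\mathbf u'$ arbitrarily small.

**A Short Second Experiment.** The proof of Theorem 1 uses the second law only for the first $2(n+m+1)$ steps, or $n+m+1$ steps in case (P). Long records under the baseline and short probing runs therefore determine all closed-loop laws over the long horizon.

**Analytic Dynamics and Bounded Noise.** If $f$ and $\tilde f$ in $\mathcal C$ are real analytic, full support in case (C) can be replaced by the existence of a density. Indeed, (4) then holds on a set of positive Lebesgue measure, and hence everywhere. This covers trigonometric nonlinearities with bounded noise.

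**Why the Input Must Be Generic.** Take $x(k+1)=u(k)+w(k)$ and integer-valued $v(k)$, such as a binary probing signal. Then $\Delta(x)=\sin2\pi x$ satisfies (4), although $L=\mathbb R$. A rank condition alone is therefore insufficient in $\mathcal C$, which is why closed subgroups appear in Lemma 3.

**Limitations.** The noise must be additive and nondegenerate in every state coordinate, the full state must be measured, and runs must be repeatable. The safety horizon cannot exceed the recorded one, since later noise is unconstrained. In case (C), our horizon is within a factor of two of the lower bound, and we do not know the exact threshold. Finally, (8) is a nonconvex problem, possibly over an infinite-dimensional class, and we give no efficient solver. Any computable lower bound on (8) retains the guarantee in Theorem 3(i). When the assumptions of [1] hold, its semidefinite program is much cheaper.

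## V. Case Studies

The following examples are analytical. No simulations were run.

**A misleading white-noise model.** Let $e(k)$ be i.i.d. standard normal, let $x_0=0$, and fix any experiment input $\bar u$. Consider
$$\Upsilon_1:\ x(k+1)=x(k)+u(k)+e(k),$$
$$\Upsilon_2:\ x(k+1)=u(k)+w(k),\qquad w(k)=\sum_{j<k}\bar u(j)+\sum_{j\le k}e(j).$$
Their trajectories coincide under $\bar u$, so no whiteness test on these data can reject $\Upsilon_1$.

Take the feedback $u=-x$ and the safe set $|x|<2\sqrt{\log T}$. For $\Upsilon_1$, the closed loop is $x(k+1)=e(k)$, and the safety probability is at least $1-2/T$. For $\Upsilon_2$, the state $x(T)$ is Gaussian with variance $\lceil T/2\rceil$, and the safety probability is at most $4\sqrt{\log T/(\pi T)}$.

A second input with $v(0)\ne0$ separates the systems. It shifts $x(2)$ by $v(0)+v(1)$ in $\Upsilon_1$ and by $v(1)$ in $\Upsilon_2$.

**The Chen system.** This benchmark of [1], with sampling time $\tau>0$, has
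$$f(x,u)=x+\tau\big(35(x_2-x_1),\ -7x_1+28x_2-x_1x_3+u,\ x_1x_2-3x_3\big).$$
Varying $u$ shows that $L$ contains the second unit vector $e_2$. It then contains $f(x+e_2,u)-f(x,u)=(35\tau,\,1+28\tau,\,\tau x_1)$ for all $x_1$, so $L=\mathbb R^3$.

By Theorem 1, the laws of two five-step experiments determine this system up to a constant among polynomial models of all degrees, for any noise process with a density. If the noise has full support, ten steps determine it among all models in $\mathcal C$.

## VI. Conclusion

For control-affine systems with measured states and nondegenerate additive noise, two generic input sequences separate the dynamics from noise with arbitrary memory. The required horizon is linear in $n+m$, and it is exactly $n+m+1$ for the polynomial class. For compact model classes, the same experiments yield safety certificates that converge to the optimum. Partial state measurements, degenerate noise, and tractable relaxations of (8) remain open.

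## References

[1] A. Lavaei, "Data-driven stochastic control: Foundations and guarantees," arXiv:2507.23280, 2025.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] G. Pan, R. Ou, and T. Faulwasser, "On a stochastic fundamental lemma and its use for data-driven optimal control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] R. Ou, G. Pan, and T. Faulwasser, "A stochastic fundamental lemma with reduced disturbance data requirements," arXiv:2502.09131, 2025.

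[7] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[8] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," *COLT*, 2019.

[9] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[10] L. Brogat-Motte, R. Bonalli, and A. Rudi, "Learning controlled stochastic differential equations," arXiv:2411.01982, 2024.

[11] C. Dieball, L. Rydin Gorjão, K. Lehnertz, and D. Witthaut, "Uncovering nonlinear dynamics hidden by correlated noise," arXiv:2611.41547, 2026.

[12] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[13] M. Wieck-Sosa and C. R. Shalizi, "Dynamic models with $p$ parameters are identified by $2p+1$ random features," arXiv:2607.16035, 2026.

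[14] X. D'Haultfœuille and P. Février, "Identification of nonseparable triangular models with discrete instruments," *Econometrica*, vol. 83, 2015.

[15] A. Torgovitsky, "Identification of nonseparable models using instruments with small support," *Econometrica*, vol. 83, 2015.

[16] F. Gunsilius, "A condition for the identification of multivariate models with binary instruments – with corrigendum and addendum," arXiv:2607.01429, 2026.

[17] S. Saengkyongam, L. Henckel, N. Pfister, and J. Peters, "Exploiting independent instruments: Identification and distribution generalization," *ICML*, 2022.

[18] V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev, "Triangular transformations of measures," *Sb. Math.*, vol. 196, 2005.

[19] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[20] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

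[21] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[22] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[23] T. Wu, D. Wagner, C.-H. L. Ong, and B. Xue, "PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions," arXiv:2603.01918, 2026.

[24] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[25] N. Bourbaki, *General Topology, Chapters 5–10*. Springer, 1989.

[26] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[27] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

## Appendix: Proof of Statements

**Proof of Lemma 1.** Put $S^\pi=R^\pi_{\tilde f}\circ X^\pi_f$. Its $k$-th block is
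$$S^\pi_k(w)=w(k)-\Delta(x(k),u(k)), \tag{9}$$
and the subtracted term depends only on $w(0),\dots,w(k-1)$. The model $(\tilde f,\tilde\nu)$ reproduces the law under $\pi$ exactly when $\tilde\nu=S^\pi_\#\nu$. Hence (4) is sufficient.

Conversely, suppose that $S^\pi_\#\nu=S^{\pi'}_\#\nu$, and assume inductively that the blocks of index less than $k$ agree almost surely. Call their common value $Y$, which is trivial for $k=0$. By the triangular form (9), $Y$ determines $w(0),\dots,w(k-1)$. The two sides of (4) are therefore almost surely Borel functions $a(Y)$ and $a'(Y)$.

The pairs $(Y,w(k)-a(Y))$ and $(Y,w(k)-a'(Y))$ have the same law. Thus, almost surely, the conditional law of $w(k)$ given $Y$ is invariant under translation by $a(Y)-a'(Y)$. No probability measure on $\mathbb R^n$ is invariant under a nonzero translation. So $a(Y)=a'(Y)$ almost surely, which completes the induction. ∎

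**Proof of Lemma 2.** Let $G=(g_0,g_1)$, viewed as a column vector.

*Vanishing of high-order differences.* We first show that all differences of $G$ along $\Lambda$ of some fixed order vanish. In case (b) this is clear.

In case (a), each $\mathcal L_{k,d}\,g$ is constant by continuity. Taking Fourier transforms of tempered distributions gives
$$\big[e^{\mathrm i\xi\cdot d}(1,u'(k))-(1,u(k))\big]\,\widehat G=0\qquad\text{on }\mathbb R^n\setminus\{0\}, \tag{10}$$
where the bracket is a row vector of length $m+1$.

Fix $\xi_0\notin\Lambda^\perp$, so that $\xi_0\neq0$. Suppose that all rows in (10), evaluated at $\xi_0$, annihilate $(z_0,z_1)$. Taking moduli and using (6) gives $z_1=0$. Then $(e^{\mathrm i\xi_0\cdot d}-1)z_0=0$ for all $d\in D_1\cup\dots\cup D_K$. These vectors generate a dense subgroup of $\Lambda$, so $z_0=0$.

Consequently, some $m+1$ of the rows form a matrix with a smooth inverse near $\xi_0$, and $\widehat G$ vanishes there. This proves $\operatorname{supp}\widehat G\subseteq\Lambda^\perp$.

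Let $s$ be the order of $\widehat G$. For $\lambda_1,\dots,\lambda_{s+1}\in\Lambda$, the function $\prod_j(e^{\mathrm i\xi\cdot\lambda_j}-1)$ vanishes on $\Lambda^\perp$ together with its derivatives up to order $s$. By (F2), it annihilates $\widehat G$. Hence all $(s+1)$-fold differences of $G$ along $\Lambda$ vanish.

*Descent on the order.* Let $r\ge0$ be the least integer such that all $(r+1)$-fold differences of $g_1$ and all $(r+2)$-fold differences of $g_0$ along $\Lambda$ vanish. Take any $r$-fold difference $E$ along $\Lambda$, with $E$ the identity if $r=0$. Put $h_0=Eg_0$ and $h_1=Eg_1$.

Then $h_1$ is $\Lambda$-periodic, and the second differences of $h_0$ vanish. For each fixed $y$, the map
$$H(\lambda,v)=h_0(y+\lambda)-h_0(y)+h_1(y)\cdot v$$
is therefore a continuous homomorphism from $\Lambda\times\mathbb R^m$ to $\mathbb R$. In case (b), it is linear. On the generators,
$$H(d,v(k))=E\,\mathcal L_{k,d}\,g(y).$$

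If $r\ge1$, the right-hand side is zero because $\mathcal L_{k,d}\,g$ is constant. Thus $H=0$ for all $y$ and $E$. All $r$-fold differences of $g_1$ and all $(r+1)$-fold differences of $g_0$ then vanish, contradicting the minimality of $r$.

So $r=0$. In case (a), $H$ takes values in $2\pi\mathbb Z$, and hence vanishes on the connected group $\Lambda^\circ\times\mathbb R^m$. In case (b), $H=0$. Both give the conclusion. ∎

**Proof of Lemma 3.**

*Phase condition.* The equations in (6) are invariant under complex scaling of $z=(z_0,z_1)$. We may therefore let $z$ range over the points of $\mathbb{CP}^m$ with $z_1\neq0$, a semialgebraic set of real dimension $2m$. For each such $z$, the $k$-th equation is a nontrivial polynomial equation in $u'(k)$.

The solutions $(z,u'(1),\dots,u'(2m+1))$ thus form a semialgebraic set of dimension at most
$$2m+(2m+1)(m-1)=(2m+1)m-1.$$
Its projection onto the inputs is a null set, so (6) holds almost everywhere.

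*A measure of progress.* Put $\rho_K=\dim V_K+\dim\Gamma_K^\circ$. This integer is nondecreasing in $K$ and at most $2(n+m)$. If $\rho_{K+1}=\rho_K$, the two groups have the same span and the same identity component. By (F1), their quotients by that component are lattices of equal rank. Hence
$$M\,\Gamma_{K+1}\subseteq\Gamma_K\qquad\text{for some integer }M\ge1. \tag{11}$$

The events below are Borel in $\mathbf u'$. Indeed, $\Gamma_K$ is the closure of countably many continuous functions of $\mathbf u'$, namely the integer combinations of the generators at rational noise values. The space $V_K$ is the span of these vectors, and $\Gamma_K^\circ$ is the span of those of norm less than $\varepsilon$, for all small $\varepsilon>0$.

*Step 1: for almost every $\mathbf u'$, if $\{0\}\times\mathbb R^m\not\subseteq\Gamma_K$, then $\rho_{K+1}>\rho_K$.*

Fix $u'(0),\dots,u'(K)$. These determine $\Gamma_K$ and $D_{K+1}$. Choose $d\in D_{K+1}$. Since $\Gamma_K=\Gamma_K^{\perp\perp}$, there is $(\xi,\zeta)\in\Gamma_K^\perp$ with $\zeta\ne0$. If $\rho_{K+1}=\rho_K$, then (11) gives
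$$\xi\cdot d+\zeta\cdot v(K+1)\in2\pi\mathbb Q.$$
This holds only for a null set of $u'(K+1)$. Fubini's theorem proves the claim.

*Step 2: if (6) holds, $K\ge2m+1$, $\Gamma_K=\Lambda\times\mathbb R^m$, and $\rho_{K+1}=\rho_K$, then $\Lambda=L$.*

Take $M$ from (11), and let $\xi\in\Lambda^\perp$. Then $M\xi\cdot d\in2\pi\mathbb Z$ for all $d\in D_k$ with $k\le K+1$. By (5), the function $g=M\xi\cdot f$ satisfies the hypotheses of Lemma 2(a). Therefore
$$\xi\cdot\big(f(x+\ell,u')-f(x,u)\big)=0\qquad\text{for all }\ell\in\Lambda^\circ\text{ and all }x,u,u'.$$
By (F1), these $\xi$ span the orthogonal complement of $\Lambda^\circ$. So $\Lambda^\circ$ satisfies (2), and $L\subseteq\Lambda^\circ\subseteq\Lambda\subseteq L$.

*Conclusion of (a).* A group that contains $\{0\}\times\mathbb R^m$ has $\rho_K\ge2m$. Step 1 thus gives $\rho_{2m+1}\ge2m$. By Steps 1 and 2, for each $K=2m+1,\dots,2m+2n$, either $\rho_{K+1}>\rho_K$ or $\Gamma_K=L\times\mathbb R^m$.

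If the latter ever occurs, it persists, since all the groups lie in $L\times\mathbb R^m$. Otherwise $\rho_{2(n+m)+1}=2(n+m)$. The last group is then $\mathbb R^{n+m}$, which forces $L=\mathbb R^n$. This proves (a).

*Conclusion of (b).* We use $\dim V_K$ in place of $\rho_K$. If $\{0\}\times\mathbb R^m\not\subseteq V_K$, choose $(\xi,\zeta)$ orthogonal to $V_K$ with $\zeta\ne0$. The equality $V_{K+1}=V_K$ forces $\xi\cdot d+\zeta\cdot v(K+1)=0$, which is a null event as in Step 1.

If $V_{K+1}=V_K=\Lambda\times\mathbb R^m$, then (5) and Lemma 2(b) apply to $g=\xi\cdot f$ for each $\xi$ orthogonal to $\Lambda$. As in Step 2, $\Lambda=L$. Thus $\dim V_K$ increases strictly until $V_K=L\times\mathbb R^m$, which happens by $K=n+m$. ∎

**Proof of Theorem 1.** Let $\tilde f\in\mathcal M$ be consistent, and put $\Delta=\tilde f-f$. By Lemma 1, (4) holds almost surely. Both sides are continuous in $w$ in case (C), and polynomial in $w$ in case (P). By Assumption 1, (4) therefore holds for every $w\in\mathbb R^q$.

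It follows that $\mathcal L_{k,d}\Delta=0$ for all $1\le k\le T-1$ and $d\in D_k$. Lemmas 3 and 2, applied to each coordinate of $\Delta$, show that $\Delta$ is independent of $u$ and invariant under $L$.

Conversely, let $\Delta$ have these two properties. For any controller $\pi$, the solutions under $\pi$ and $\mathbf u$ with the same noise differ by elements of $L$. By (9), $S^\pi=S^{\mathbf u}$, and hence
$$X^\pi_{\tilde f}\circ S^{\mathbf u}=X^\pi_{\tilde f}\circ R^\pi_{\tilde f}\circ X^\pi_f=X_f^\pi. \tag{12}$$
The only noise law with which $\tilde f$ reproduces the first experiment is $\tilde\nu=S^{\mathbf u}_\#\nu$. By (12), this model reproduces the law under every $\pi$, including $\mathbf u'$. ∎

**Proof of Theorem 2.**

(i) The choice $\tilde\nu=S^{\mathbf u}_\#\nu$ proves the first claim. Now take $\tilde f=0$, so that $S^{\mathbf u}=X_f^{\mathbf u}$. This map is a homeomorphism, and in case (P) it is a polynomial bijection with polynomial inverse. Hence $(0,\tilde\nu)$ satisfies the same case of Assumption 1.

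Under this model, the input has no effect, and every controller has safety probability $p(\mathbf u)$. The data have the same law under both models. Applying (3) to $(0,\tilde\nu)$ proves the second claim.

(ii) For linear $f$, the differences $d(k)=x'(k)-x(k)$ are deterministic. Choose a nonzero $(a,b)\in\mathbb R^{n+m}$ orthogonal to $(d(k),v(k))$ for $k=1,\dots,n+m-1$. Define the nonzero control-affine quadratic form
$$Q(x,u)=\begin{cases}(a\cdot x+b\cdot u)^2-(b\cdot u)^2,&a\ne0,\\ x_1\,(b\cdot u),&a=0.\end{cases}$$
In both cases, $Q(y+d(k),u'(k))-Q(y,u(k))$ is independent of $y$ for these $k$. At $k=0$, the state is fixed.

Consider the space spanned by $Q$ and the linear forms in $(x,u)$, which has dimension $n+m+1$. On this space, each of the $n+m$ scalar conditions $g(x(k),u(k))=g(x'(k),u'(k))$ is a single linear equation. There is therefore a nonconstant solution $g$. By Lemma 1, $\tilde f=f+g\,e_1$ is consistent, where $e_1$ is the first unit vector.

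Suppose that this model predicted the correct law for every input sequence. Apply Lemma 1 to $\mathbf u$ and each rational input sequence, and fix a noise value outside the resulting countably many null sets. For this noise value, $g(x(T-1),u(T-1))$ is the same for all rational input sequences. Since $T-1\ge n$ and the system is controllable, the corresponding pairs $(x(T-1),u(T-1))$ are dense in $\mathbb R^{n+m}$. Then $g$ is constant, a contradiction. ∎

**Proof of Theorem 3.**

*Validity.* For the true $f$, the residuals are the noise vectors $w^i$ and $w'^i$. By (F3) and the triangle inequality,
$$\mathbb P\{f\notin\mathcal F_N\}\le\frac{\beta_2}{2(N+1)^2}.$$
By Hoeffding's inequality, the probability that
$$\frac1N\sum_i\mathbf 1\{X_f^{\pi^j}(w^i)\in O\}>p(\pi^j)+t_N\quad\text{for some }j\le N$$
is at most $Ne^{-2Nt_N^2}\le\beta_2/(2(N+1)^2)$.

Outside these two events, $\underline p_N(\pi^j)\le p(\pi^j)$ for all $j\le N$. Summing over $N$ proves (i). By the Borel–Cantelli lemma, almost surely neither event occurs for large $N$.

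*Convergence for a fixed controller.* Almost surely, the empirical laws of $\{w^i\}$ and $\{w'^i\}$ converge weakly to $\nu$. Fix such a sample, and take any sequence $\tilde f_N\in\mathcal F_N$. By compactness, every subsequence has a further subsequence converging locally uniformly to some $\tilde f\in\mathcal F$.

The associated maps (9) converge locally uniformly as well. The two empirical residual laws thus converge weakly to $S^{\mathbf u}_\#\nu$ and $S^{\mathbf u'}_\#\nu$. Since $\kappa_N(\tilde f_N)\to0$, these limits coincide, and $\tilde f$ is consistent.

Fix $j$. By Theorem 1 and (12), the replay maps in (8), viewed as functions of the noise, converge locally uniformly to $X_f^{\pi^j}$. The empirical laws of the replayed trajectories therefore converge weakly to $P^{\pi^j}_{f,\nu}$. Choose $\tilde f_N$ within $1/N$ of the infimum in (8). Since $O$ is open, the portmanteau theorem gives
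$$\liminf_N\underline p_N(\pi^j)\ge p(\pi^j). \tag{13}$$

*Density of the controllers.* We show that $\sup_jp(\pi^j)=p^*$. Under any $U$-valued controller, $u(k)$ is a Borel function of the past noise. By Lusin's theorem and projection onto $U$, it is a $\nu$-almost sure limit of continuous $U$-valued functions of the past noise. The corresponding trajectories converge almost surely, because $f$ is continuous.

Each of these continuous noise feedbacks is a continuous controller, since $w(k)=x(k+1)-f(x(k),u(k))$ can be evaluated recursively. By the Weierstrass theorem, every continuous $U$-valued controller is a locally uniform limit of controllers $\pi^j$, and the trajectories again converge.

Since $O$ is open, Fatou's lemma applies to both approximations and proves the claim. Together with (13) and the eventual bound $1-\beta_1\le p(\hat\pi_N)\le p^*$, this proves (ii).

*Rate for the model.* Adding a constant to $\tilde f$ changes neither $\kappa_N(\tilde f)$ nor the replays. We therefore normalize $\Delta=\tilde f-f$ by $\Delta(x_0,0)=0$. The normalized differences span a finite-dimensional space $\mathcal D\subset\mathcal M$. Since $L=\mathbb R^n$, the subsequence argument above shows that $\Delta\to0$ uniformly over $\mathcal F_N$, almost surely.

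By (9), the residuals of the two experiments have the form $w-Z(w)\Delta$ and $w-Z'(w)\Delta$, where $Z(w)$ and $Z'(w)$ are linear maps on $\mathcal D$. Let $\varphi$ be a smooth compactly supported function of the first $k+1$ blocks, for some $k<T$, and put
$$m_N(\Delta)=\frac1N\sum_i\Big[\varphi\big(w^i-Z(w^i)\Delta\big)-\varphi\big(w'^i-Z'(w'^i)\Delta\big)\Big].$$
With $b=n(k+1)$, we have
$$\varphi(r)=(-1)^b\int\mathbf 1\{r\le z\}\,\partial_1\cdots\partial_b\varphi(z)\,dz.$$
Hence $|m_N(\Delta)|\le C_\varphi t_N$ on $\mathcal F_N$. For large $N$, this includes $\Delta=0$.

If $\|\Delta\|\le1$ and the first $k+1$ residual blocks lie in $\operatorname{supp}\varphi$, then induction on the blocks in (9) confines $w(0),\dots,w(k)$ to a fixed compact set. The first two derivatives of the summands with respect to $\Delta$ are therefore uniformly bounded. Taylor's theorem and the strong law of large numbers give
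$$m_N(\Delta)-m_N(0)=-J_\varphi\Delta+o(1)\|\Delta\|+O(\|\Delta\|^2), \tag{14}$$
where
$$J_\varphi\Delta=\int\nabla\varphi(w)\cdot\big(Z(w)-Z'(w)\big)\Delta\;d\nu(w).$$

We claim that each nonzero $\Delta\in\mathcal D$ has $J_\varphi\Delta\ne0$ for some $\varphi$. By Lemma 1 and Theorem 1, the field $\zeta=(Z-Z')\Delta$ is not almost surely zero. Let $\zeta_k$ be its first block that is not almost surely zero. This block is a continuous function of $w(0),\dots,w(k-1)$. Take
$$\varphi=\psi(w(0),\dots,w(k-1))\,(a\cdot w(k))\,\chi(w(k)/R),$$
where $\psi$ and $\chi$ are smooth and compactly supported, $\chi=1$ near zero, and $\psi=1$ if $k=0$. By dominated convergence, $J_\varphi\Delta\to\int\psi\,a\cdot\zeta_k\,d\nu$ as $R\to\infty$. This limit is nonzero for suitable $\psi$ and $a$, which proves the claim.

Since $\mathcal D$ is finite-dimensional, finitely many functionals $J_\varphi$ are jointly injective on it. Applying (14) to them and absorbing the remainder terms yields $\|\Delta\|\le Ct_N$ on $\mathcal F_N$ for large $N$.

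*Rate for the certificate.* Fix $\pi=\pi^j$, and consider a noise value for which the true closed loop $x^\pi$ is safe. The safe set is bounded, so $w(0),\dots,w(\mathcal T-1)$ lie in a fixed bounded set. The same then holds for the first $\mathcal T$ states $x(k)$ of the first experiment. The replayed trajectory satisfies
$$\tilde x(k+1)=f(\tilde x(k),\tilde u(k))+w(k)+\Delta(\tilde x(k),\tilde u(k))-\Delta(x(k),u(k)),$$
with $\tilde u$ generated by $\pi$. Both $f$ and $\pi$ are locally Lipschitz. Induction on $k$ therefore gives $|\tilde x(k)-x^\pi(k)|\le C_jt_N$ for $k\le\mathcal T$ and large $N$, uniformly over $\mathcal F_N$ and over these noise values.

Thus every sample whose true closed loop is safe with margin $C_jt_N$ is counted in (8). By Hoeffding's inequality and the Borel–Cantelli lemma, the fraction of such samples is eventually at least $p_{C_jt_N}(\pi)-t_N$. This proves (iii). ∎
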